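# On moving-average models with arbitrary switching feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a scalar or vector moving-average model switch between finitely many regimes according to an arbitrary Borel function of several lagged observations. We prove that it has exactly one stationary law and is uniformly ergodic, provided the innovations have a positive density and the current innovation enters nonsingularly. No continuity, invertibility or moment condition is needed. For causal solutions the result extends to countably many regimes with bounded coefficients, but it can fail for bounded analytic feedback. For finitely many regimes and arbitrary innovations, we also give a necessary and sufficient condition for pathwise uniqueness.

**Keywords:** coupling; ergodicity; feedback; mixing; stationarity; thresholds

## 1. Introduction

The moving averages of Slutsky [15] are stationary and ergodic whatever their coefficients. This is no longer evident when the coefficients respond to past observations, as in the threshold framework of Tong [17]. The basic example is the threshold moving-average (TMA) model

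$$
y_n=\begin{cases} b_n:=\mu_1+e_n+\sum_{i=1}^q\phi_ie_{n-i}, & \text{if } y_{n-d}\le r,\\[2pt] a_n:=\mu_2+e_n+\sum_{i=1}^q\psi_ie_{n-i}, & \text{if } y_{n-d}> r,\end{cases}\tag{1.1}
$$

with i.i.d. innovations $e_n$. Liu and Susko [12] obtained the existence of a stationary solution, and Ling, Tong and Li [11] gave a sufficient condition for ergodicity in the first-order case. Li, Ling and Tong [10, Theorem 2.1] then showed that (1.1) has a unique strictly stationary and ergodic solution, given by an explicit series, if

$$
\mathbb P(a_n\le r,\ b_n\le r)+\mathbb P(a_n>r,\ b_n>r)>0.\tag{1.2}
$$

Li [9] continued this work for models with several thresholds. Chan and Goracci [1] settled the irreducibility of first-order threshold ARMA models and classified the invertible ones.

Models with richer feedback are also in use. The regime may depend on several lags, as in the momentum rule of Enders and Granger [5], or the series may be multivariate, as in Niglio and Vitale [13]. Two general methods are available. The first drives all initial states with the same innovations and waits for them to coalesce. This is the mechanism behind (1.2), and Truquet [18, Theorem 3] gives a general form of it for random maps of a finite set. The second gives two copies of the process the same observations and lets their hidden states approach each other; see Douc, Doukhan and Moulines [3]. For a moving average, this is an invertibility requirement. Both mechanisms can be absent, even with two regimes and Gaussian innovations.

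This paper shows that neither is needed. Our main result, Theorem 2.1, gives existence, uniqueness in law and uniform ergodicity in every dimension and order. It allows any Borel regimes and any moving-average coefficients, and the scale of the innovation may depend on the regime. The proof makes two trajectories meet exactly. It cancels a discrepancy arising at one time by small changes to one trajectory, made both before and after that time.

We also complete the pathwise theory of [10]. For finitely many regimes and arbitrary innovations we count the solution paths, and we obtain a closed form when there is only one. It follows that (1.2) is necessary as well as sufficient for pathwise uniqueness. Pathwise uniqueness also holds for semialgebraic regimes under mild conditions. For general regimes it is false, so the uniqueness in Theorem 2.1 cannot be made pathwise.

Section 2 states the results on stationarity and ergodicity. Section 3 treats the dependence structure and gives three counterexamples. Section 4 concludes, and the Appendix contains the proofs.

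## 2. Stationarity and ergodicity under general feedback

Fix positive integers $m,p,q$, and let $\{e_n,n\in\mathbb Z\}$ be i.i.d. in $\mathbb R^m$ with law $F$. We study the model

$$
y_n=\mu(Y_{n-1})+\sum_{i=0}^q\Theta_i(Y_{n-1})\,e_{n-i},\qquad Y_n=(y_{n-p+1},\dots,y_n).\tag{2.1}
$$

Here $\mu$ takes values in $\mathbb R^m$, the $\Theta_i$ are $m\times m$ matrices, and $\theta=(\mu,\Theta_0,\dots,\Theta_q)$ is a Borel function on $(\mathbb R^m)^p$. The level sets of $\theta$ are the *regimes*.

A *solution* is a process $\{y_n,n\in\mathbb Z\}$ satisfying (2.1) a.s., possibly on an enlarged probability space. Its law, stationarity (always strict) and ergodicity refer to the joint process $\{(y_n,e_n)\}$. It is *causal* if $e_{n+1}$ is independent of $\{(y_k,e_k),k\le n\}$ for every $n$.

Put $u_n=(e_{n-q+1},\dots,e_n)$ and $Z_n=(Y_n,u_n)$. Equation (2.1) defines a Markov kernel $P$ for $Z_n$. We write $\lambda$ for Lebesgue measure in any dimension and $\|\nu-\nu'\|_{\rm TV}=\sup_A|\nu(A)-\nu'(A)|$. We use the following conditions.

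**(C1)** $\Theta_0(Y)$ is nonsingular for every $Y$, and $\theta$ and $\Theta_0^{-1}$ are bounded.

**(C2)** There is a Borel set $\Gamma\subset(\mathbb R^m)^{2p+q}$ with $\lambda(\Gamma)>0$ on which each of the maps $w\mapsto\theta(w_j,\dots,w_{j+p-1})$, $j=1,\dots,p+q$, is constant. The constants may depend on $j$.

**(C3)** $F(A)>0$ whenever $\lambda(A)>0$.

Condition (C2) holds automatically if there are finitely or countably many regimes, because $(\mathbb R^m)^{2p+q}$ is then a countable union of sets on which all these maps are constant. It also holds if $\theta$ is constant on $I^p$ for some ball $I$, however small, and arbitrary elsewhere. With finitely many regimes, (C1) says only that $\Theta_0$ is nonsingular; in (1.1), $\Theta_0=1$. Condition (C3) holds if $F$, or a component of $F$, has an almost everywhere positive density.

**Theorem 2.1.** *Suppose that (C1)–(C3) hold. Then model (2.1) has a causal solution, which is unique in law, stationary and ergodic. The kernel $P$ has a unique invariant probability $\pi$, and there are $C<\infty$ and $\rho\in(0,1)$ such that*

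$$
\sup_z\|P^n(z,\cdot)-\pi\|_{\rm TV}\le C\rho^n,\qquad n\ge1.\tag{2.2}
$$

*If there are finitely many regimes, then every stationary solution is causal, so the model has exactly one stationary law.*

We next consider pathwise uniqueness, which means that any two solutions driven by the same innovations coincide a.s. Suppose there are $K<\infty$ regimes, and let $R(Y)\in\{1,\dots,K\}$ label the regime containing $Y$. Let $y_n^{(j)}$ be the right-hand side of (2.1) computed with the coefficients of regime $j$. Define random maps of $\mathcal S=\{1,\dots,K\}^p$ by

$$
T_n(j_1,\dots,j_p)=\Bigl(j_2,\dots,j_p,\ R\bigl(y_{n-p+1}^{(j_1)},\dots,y_n^{(j_p)}\bigr)\Bigr),
$$

and set

$$
\kappa=\min\bigl\{k:\ \mathbb P\bigl(\#\,T_n\circ\cdots\circ T_1(\mathcal S)=k\bigr)>0\ \text{ for some } n\ge1\bigr\}.
$$

Let $\iota_s$, $s\in\mathcal S$, be the standard basis of $\mathbb R^{\mathcal S}$, and fix $s^\circ\in\mathcal S$. Define a vector $U_n$ and matrices $W_n$ and $\mathbf y_n$ by

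$$
U_n=\iota_{T_n(s^\circ)},\qquad W_n\iota_s=\iota_{T_n(s)}-U_n,\qquad \mathbf y_n\iota_{(j_1,\dots,j_p)}=y_n^{(j_p)}.
$$

**Theorem 2.2.** *Suppose that there are finitely many regimes, and let $F$ and the coefficients be arbitrary.*

*(i) For almost every innovation sequence, exactly $\kappa$ sequences $\{y_n,n\in\mathbb Z\}$ satisfy (2.1). Drawing one of them uniformly at random gives a stationary causal solution.*

*(ii) Pathwise uniqueness holds if and only if $\kappa=1$. In that case the solution is stationary and ergodic, (2.2) holds, and*

$$
y_n=\mathbf y_n\sum_{j=1}^\infty W_{n-1}\cdots W_{n-j+1}U_{n-j}\qquad\text{a.s.}\tag{2.3}
$$

*The empty product is the identity, and a.s. only finitely many terms are nonzero.*

*(iii) For model (1.1), $\kappa=1$ if (1.2) holds, and $\kappa=2^d$ otherwise.*

The argument for Theorem 2.2 adapts coupling from the past (Propp and Wilson [14]). Existence and uniqueness when $\kappa=1$ also follow from [18], and (2.3) is the matrix form of the series in [10]. Finite systems that fail to coalesce are studied by Yano [19] for independent maps and by Huang *et al.* [7] for stationary ones.

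The next theorem verifies $\kappa=1$ for a large class of rules. Recall that a set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities.

**Theorem 2.3.** *Suppose that there are finitely many regimes, all semialgebraic, and that in each regime $\Theta_0$ is diagonal with positive diagonal entries. Suppose also that the support of $F$ contains a product of $m$ unbounded subsets of $\mathbb R$. Then $\kappa=1$.*

For $m=1$, the assumption on $F$ is just that the innovations are unbounded; they may be discrete. The theorem covers any finite combination of thresholds on lagged levels, differences, averages and sample variances.

## 3. The dependence structure

For the stationary solution, let

$$
\varphi(k)=\sup\bigl\{|\mathbb P(B\mid A)-\mathbb P(B)|:\ A\in\sigma(Z_n,n\le0),\ \mathbb P(A)>0,\ B\in\sigma(Z_n,n\ge k)\bigr\}.
$$

**Theorem 3.1.** *Suppose either that (C1)–(C3) hold, or that there are finitely many regimes and $\kappa=1$. Then $\varphi(k)\le C\rho^k$, with $C$ and $\rho$ as in (2.2). If also $\mathbb E|e_1|^2<\infty$, then $\operatorname{Cov}(y_0,y_k)=O(\rho^{k/2})$.*

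This contains Theorems 3.1 and 3.2 of [10], which concern the autocorrelations and the bivariate distribution functions of (1.1).

The following scalar examples show the limits of Theorem 2.1.

**Example 3.1** (Uniqueness need not be pathwise). Let $e_n$ be standard normal, let the $\phi_i$ be arbitrary, and consider

$$
y_n=\mathbb 1(\lfloor y_{n-1}\rfloor\text{ is odd})+e_n+\sum_{i=1}^q\phi_ie_{n-i}.
$$

The two candidates for $y_n$ differ by one, so they lie in different regimes. Every $T_n$ is therefore a bijection, and $\kappa=2$. By Theorems 2.1 and 3.1, the stationary law is unique and geometrically $\varphi$-mixing. By Theorem 2.2(i), conditionally on all the innovations it gives mass $1/2$ to each of two paths.

Thus no stationary solution is a function of the innovations, and no formula like (2.3) can exist. For the related gap between ergodicity and synchronous coupling in autoregressions, see Doukhan and Truquet [4].

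**Example 3.2** (Smoothness cannot replace (C2)). Let $e_n$ be standard normal and

$$
y_n=\frac{4y_{n-1}}{1+y_{n-1}^2}+e_n-\frac{4}{1+y_{n-1}^2}\,e_{n-1}.
$$

The coefficients are real analytic, and (C1) and (C3) hold. In terms of $w_n=y_n-e_n$, the model reads

$$
w_{n+1}=\frac{4w_n}{1+(w_n+e_n)^2}.
$$

Hence $y_n=e_n$ is a stationary causal solution. The recursion also defines a Feller chain on $(0,\infty)$, for which

$$
w_{n+1}\le2+4|e_n|,\qquad \mathbb E\bigl(w_{n+1}^{-1}\mid w_n\bigr)=\tfrac12w_n^{-1}+\tfrac14w_n .
$$

Starting from $w_0=1$, we get $\sup_n\mathbb E(w_n+w_n^{-1})<\infty$. The laws of $w_n$ are thus tight in $(0,\infty)$, and any weak limit point of their Cesàro averages is invariant. This gives a stationary causal solution with $\mathbb Ey_n>0$. By symmetry there is another with $\mathbb Ey_n<0$.

The model therefore has at least three stationary laws. By Theorem 2.1, rounding its coefficient functions to any fixed number of decimal places leaves exactly one.

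**Example 3.3** (A density with full support cannot replace (C3)). Split $[0,1)$ into Borel sets $E_0$ and $E_1$, each having positive measure in every subinterval. Let $E=(E_0+2\mathbb Z)\cup(E_1+1+2\mathbb Z)$, so that $E+1=\mathbb R\setminus E$. Let $F$ be the standard normal law conditioned on $E$. Then $F$ has a density and its support is $\mathbb R$. Nevertheless,

$$
y_n=\mathbb 1(y_{n-1}\notin E)+e_n
$$

has the two stationary solutions $y_n=e_n$ and $y_n=1+e_n$.

## 4. Concluding remarks

With nonsingular $\Theta_0$ and a positive innovation density, a moving average keeps a unique stationary law under every feedback rule of the form (2.1) with finitely many regimes. Such feedback can destroy the representation of the process as a function of its innovations, and smooth feedback can destroy uniqueness itself.

Two questions are left open. Our proof gives no useful numerical value of $\rho$. We also do not know whether, for fixed Borel regimes and Gaussian innovations, $\kappa=1$ for almost every choice of intercepts when $\Theta_0$ is the identity.

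## Appendix: Proofs of theorems

### A.1. Proof of Theorem 2.1

We treat the observations as controls. Call a finite sequence $w=(w_1,\dots,w_k)$ in $\mathbb R^m$ a *word*, and its entries *letters*. From an initial state $z=(Y,u)$, exactly one sequence of innovations produces $(y_1,\dots,y_k)=w$, namely

$$
e_j=\Theta_0(Y_{j-1})^{-1}\Bigl[w_j-\mu(Y_{j-1})-\sum_{i=1}^q\Theta_i(Y_{j-1})e_{j-i}\Bigr],\qquad j=1,\dots,k.\tag{A.1}
$$

Let $\Psi(z,w)$ be the resulting state $Z_k$. Choose $\Delta\ge1$ with $\Delta^{-1}\le|\det\Theta_0|\le\Delta$. Three facts follow from (A.1) and (C1).

* **(a)** For fixed $Y$ and $w$, the $Y$-part of $\Psi((Y,u),w)$ does not depend on $u$, and the $u$-part is affine in $u$.
* **(b)** The innovations $e_1,\dots,e_k$ are bounded in terms of $k$, $|u|$ and $\max_j|w_j|$, uniformly in $Y$.
* **(c)** The Borel bijection $w\leftrightarrow(e_1,\dots,e_k)$ changes the Lebesgue measure of a set by a factor between $\Delta^{-k}$ and $\Delta^k$. This follows from Fubini's theorem: given the earlier coordinates, $w_j$ is affine in $e_j$ with linear part $\Theta_0(Y_{j-1})$.

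Let $\mathcal C=\{(Y,u):|u|\le1\}$ and $c_0=\mathbb P(|(e_1,\dots,e_q)|\le1)$. Then $c_0>0$ by (C3), and

$$
P^k(z,\mathcal C)=c_0\qquad\text{for all } z\text{ and all } k\ge q.\tag{A.2}
$$

By shrinking $\Gamma$, we may assume that it is bounded. Write its elements as $(\alpha,v,\beta)$, where the three words have lengths $p$, $q$ and $p$. A *cycle* is a word of length $\ell=4p+3q$ of the form

$$
(\alpha,v,\beta,\ \tilde\alpha,\tilde v,\tilde\beta,\ \omega),\qquad(\alpha,v,\beta)\in\Gamma,\quad(\tilde\alpha,\tilde v,\tilde\beta)\in\Gamma,\quad\omega\in(\mathbb R^m)^q.
$$

Fix an initial state in $\mathcal C$ and the two words from $\Gamma$, and consider those $\omega$ for which the cycle ends in $\mathcal C$. By (c), they form a set of measure at least

$$
c_1=\Delta^{-q}\lambda\{u\in\mathbb R^{mq}:|u|\le1\}.
$$

By (b) and (2.1), their letters are bounded uniformly over all these choices. Fix $H$ bounding the norms of these letters and of all letters of words in $\Gamma$. Let $\Omega$ be the set of words of length $q$ whose letters have norm at most $H$, and define

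$$
\Lambda^k(z,A)=\lambda\bigl\{w\in(\mathbb R^m)^k:\ \max\nolimits_j|w_j|\le H,\ \Psi(z,w)\in A\bigr\}.
$$

**Lemma A.1.** *For all $N\ge1$ and $\eta>0$ there is $\delta>0$ with the following property. If $1\le k\le N$, $z\in\mathcal C$, $A$ is Borel and $\Lambda^k(z,A)\ge\eta$, then $P^k(z,A)\ge\delta$.*

*Proof.* Consider the innovation sequences that produce the words counted in $\Lambda^k(z,A)$. By (c), they form a set of measure at least $\Delta^{-k}\eta$. By (b), this set lies in a ball that does not depend on $z$ or $A$. By (C3), Lebesgue measure on that ball is a finite measure absolutely continuous with respect to $F^{\otimes k}$. The claim is now the $\varepsilon$–$\delta$ form of absolute continuity. ∎

The second lemma takes the place of a contraction hypothesis. It uses the familiar fact that the leverages of a design matrix sum to its rank (Hoaglin and Welsch [6]). Its application below is modelled on steering a linear system with bounded controls; see Sontag [16].

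**Lemma A.2.** *Let $M_1,\dots,M_n$ be $mq\times mq$ matrices. There are matrices $Q_{ki}$, $1\le k,i\le n$, which are Borel functions of $(M_1,\dots,M_n)$, such that*

$$
M_i=\sum_{k=1}^nM_kQ_{ki}\quad\text{for every } i,\qquad\min_i\max_k\|Q_{ki}\|\le\sqrt{mq/n}.
$$

*Proof.* Let $M=(M_1\ \cdots\ M_n)$, and let

$$
Q=\lim_{t\downarrow0}M^\top(MM^\top+tI)^{-1}M
$$

be the orthogonal projection onto $(\ker M)^\perp$, with blocks $Q_{ki}$. Then $MQ=M$. The squared Frobenius norm of $Q$ equals its rank, which is at most $mq$. Hence one of its $n$ block columns has squared Frobenius norm at most $mq/n$. ∎

**Step 1: coordinates for a cycle.** While $v$ and $\beta$ are being produced, the coefficients in (A.1) are the constants from (C2). The same is true for $\tilde v$ and $\tilde\beta$. So if the $u$-part of the state is $u$ after $\alpha$, it is $Bu+Lv+b_0$ after $v$, where $B$, $L$ and $b_0$ are constant. The matrix $L$ is block triangular with nonsingular diagonal blocks, hence nonsingular. The same formula applies to $\tilde v$.

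Put $\xi=(\alpha,\beta,\tilde\alpha,\tilde\beta)$ and $a=(\xi,\omega)$. Every coefficient used after $\alpha$ is either a constant or a function of $a$. Introduce the following quantities.

* $V(z,\alpha)$ is $B$ times the $u$-part of $\Psi(z,\alpha)$.
* $\Phi(\xi)$ is the linear part of the affine map carrying $u$ from the end of $v$ to the end of $\tilde v$.
* $J(a)$ is the linear part of the affine map carrying $u$ from the end of $\tilde v$ to the end of the cycle.

A cycle started at $z$ then ends at

$$
G(z;a,x)=\Bigl(Y(a),\ J(a)\bigl[\Phi(\xi)V(z,\alpha)+x\bigr]+b(a)\Bigr),\qquad x=\Phi(\xi)Lv+L\tilde v.\tag{A.3}
$$

Here $Y(a)$ consists of the last $p$ letters of $(\tilde\beta,\omega)$, and $b(a)$ collects the remaining terms. By using the constants from (C2) during $v,\beta,\tilde v,\tilde\beta$ whether or not the words lie in $\Gamma$, we regard $\Phi$, $J$, $b$ and $G$ as Borel functions defined for all $(a,x)$.

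The image of Lebesgue measure on $\Gamma\times\Gamma$ in the coordinates $(\xi,x)$ has density

$$
g(\xi,x)=|\det L|^{-2}\int\mathbb 1_\Gamma(\alpha,L^{-1}t,\beta)\,\mathbb 1_\Gamma\bigl(\tilde\alpha,L^{-1}(x-\Phi(\xi)t),\tilde\beta\bigr)\,dt .
$$

Translating the variable of integration gives

$$
g(\xi,x+\Phi(\xi)h)=|\det L|^{-2}\int\mathbb 1_\Gamma(\alpha,L^{-1}(t+h),\beta)\,\mathbb 1_\Gamma\bigl(\tilde\alpha,L^{-1}(x-\Phi(\xi)t),\tilde\beta\bigr)\,dt .
$$

As in the usual proof of Steinhaus's theorem, this is continuous in $h\in\mathbb R^{mq}$, because translation is continuous in $L^1$. Consequently the sets

$$
\mathcal G_\varepsilon=\{(\xi,x):\ g(\xi,x+\Phi(\xi)h)\ge\varepsilon\ \text{ for all } |h|\le\varepsilon\}
$$

are Borel and increase to $\{g>0\}$ as $\varepsilon\downarrow0$. Since $\int g=\lambda(\Gamma)^2\in(0,\infty)$, we can fix $\varepsilon\in(0,1)$ such that $\mathcal G=\mathcal G_\varepsilon$ satisfies $0<\lambda(\mathcal G)<\infty$. Every point with $g>0$, and so every point of $\mathcal G$, arises from an actual pair of words in $\Gamma$.

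For $k$ successive cycles with coordinates $(\mathbf a,\mathbf x)=(a_j,x_j)_{j\le k}$, let $G_k(z;\mathbf a,\mathbf x)$ be the $k$-fold iterate of (A.3). Counting only the words in $(\Gamma\times\Gamma\times\Omega)^k$, we obtain

$$
\Lambda^{k\ell}(z,A)\ge\int\mathbb 1_A\bigl(G_k(z;\mathbf a,\mathbf x)\bigr)\prod_{j=1}^kg(\xi_j,x_j)\mathbb 1_\Omega(\omega_j)\,d\mathbf a\,d\mathbf x.\tag{A.4}
$$

**Step 2: reference trajectories.** By (b), there is $\bar V<\infty$ such that $|V(z,\alpha)|\le\bar V$ whenever $z\in\mathcal C$ and the letters of $\alpha$ have norm at most $H$. Choose $n$ with

$$
2\bar V\sqrt{mq/n}\le\varepsilon/2.\tag{A.5}
$$

Choose also a finite $\varepsilon/2$-dense subset $\mathcal D$ of the ball $\{D\in\mathbb R^{mq}:|D|\le2\bar V\}$.

Fix $z\in\mathcal C$. Given $(\mathbf a,\mathbf x)=(a_k,x_k)_{k\le n}$, put $z_0=z$ and $z_k=G(z_{k-1};a_k,x_k)$. Define

$$
\mathcal R=\{(\mathbf a,\mathbf x):\ (\xi_k,x_k)\in\mathcal G\text{ and } z_k\in\mathcal C\text{ for } k=1,\dots,n\}.
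$$

By the choice of $H$, every $\omega_k$ belongs to $\Omega$ on $\mathcal R$. By the choice of $c_1$ and Fubini's theorem, $\lambda(\mathcal R)\ge(c_1\lambda(\mathcal G))^n$.

The $Y$-part of $z_k$ is $Y(a_k)$ for $k\ge1$. So (a) and (A.3) show that the $u$-part of $z_n$ is affine in $\mathbf x$, with linear part depending only on $\mathbf a$. Hence there are Borel matrices $M_k(\mathbf a)$ such that, for all $h_1,\dots,h_n$,

$$
G_n\bigl(z;\mathbf a,(x_k+\Phi(\xi_k)h_k)_{k\le n}\bigr)=z_n+\Bigl(0,\ \sum_{k=1}^nM_k(\mathbf a)h_k\Bigr).\tag{A.6}
$$

Let $Q_{ki}(\mathbf a)$ be given by Lemma A.2. The sets

$$
\mathcal R_i=\mathcal R\cap\bigl\{\max\nolimits_k\|Q_{ki}(\mathbf a)\|\le\sqrt{mq/n}\bigr\},\qquad i=1,\dots,n,
$$

cover $\mathcal R$. Fix $i$, depending only on $z$, with $\lambda(\mathcal R_i)\ge\lambda(\mathcal R)/n$.

**Step 3: meeting a second trajectory.** Let $z'\in\mathcal C$ be arbitrary. Start a second trajectory at $z'$ and run it through cycles $i,\dots,n$ only. Its final state is

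$$
\zeta=G_{n-i+1}\bigl(z';(a_k,x_k)_{k\ge i}\bigr).
$$

Put $D=V(z',\alpha_i)-V(z_{i-1},\alpha_i)$. By (A.3), replacing $z_{i-1}$ by $z'$ has the same effect as replacing $x_i$ by $x_i+\Phi(\xi_i)D$. Therefore

$$
\zeta=z_n+(0,\ M_i(\mathbf a)D).\tag{A.7}
$$

On $\mathcal R$ we have $|D|\le2\bar V$. So there is $D^*\in\mathcal D$ for which $\mathcal R^*=\mathcal R_i\cap\{|D-D^*|\le\varepsilon/2\}$ satisfies

$$
\lambda(\mathcal R^*)\ge c_2:=\frac{(c_1\lambda(\mathcal G))^n}{n\,\#\mathcal D}.
$$

For all $(\mathbf a,\mathbf x)$, define

$$
h_k=Q_{ki}(\mathbf a)D^*+\mathbb 1(k=i)(D-D^*),\qquad\Xi(\mathbf a,\mathbf x)=\bigl(\mathbf a,(x_k+\Phi(\xi_k)h_k)_{k\le n}\bigr).
$$

The map $\Xi$ has three properties.

1. It is a Borel bijection that preserves Lebesgue measure. Indeed, $h_k$ depends only on $\mathbf a$ for $k\ne i$, while $h_i$ depends only on $\mathbf a$ and $x_1,\dots,x_{i-1}$.
2. We have $G_n(z;\Xi(\mathbf a,\mathbf x))=\zeta(\mathbf a,\mathbf x)$. This follows from (A.6) and (A.7), since $\sum_kM_kh_k=M_iD^*+M_i(D-D^*)=M_iD$.
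3. On $\Xi(\mathcal R^*)$, each factor of the product in (A.4) is at least $\varepsilon$. Indeed, on $\mathcal R^*$ we have $(\xi_k,x_k)\in\mathcal G$ and $\omega_k\in\Omega$, and $|h_k|\le\varepsilon$ by (A.5).

Restricting the integral in (A.4) to $\Xi(\mathcal R^*)$ now gives, for every Borel set $A$,

$$
\Lambda^{n\ell}(z,A)\ge\varepsilon^n\lambda(\mathcal R^*\cap\{\zeta\in A\}).
$$

Next, on $\mathcal R^*$ the coordinates of each cycle lie in $\mathcal G\times\Omega$, and $\zeta$ does not involve the first $i-1$ cycles. Integrate these cycles out and apply (A.4) at $z'$. With $c_3=\max\{1,\lambda(\mathcal G)\lambda(\Omega)\}$, this yields

$$
\Lambda^{(n-i+1)\ell}(z',A^c)\ge(\varepsilon/c_3)^n\lambda(\mathcal R^*\cap\{\zeta\notin A\}).
$$

Adding the two bounds,

$$
\Lambda^{n\ell}(z,A)+\Lambda^{(n-i+1)\ell}(z',A^c)\ge2\eta:=c_2(\varepsilon/c_3)^n.\tag{A.8}
$$

The number $\eta>0$ does not depend on $z$, $z'$ or $A$, and $i$ does not depend on $z'$ or $A$.

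**Step 4: uniform ergodicity.** Let $N=n\ell$, and take $\delta$ from Lemma A.1. Fix $z\in\mathcal C$ and $A$. If $\Lambda^N(z,A)\ge\eta$, then $P^N(z,A)\ge\delta$. Otherwise, (A.8) and Lemma A.1 give $P^{N-(i-1)\ell}(z',A^c)\ge\delta$ for every $z'\in\mathcal C$. Since $(i-1)\ell$ is either zero or at least $q$, (A.2) then gives $P^N(z',A^c)\ge c_0\delta$ for every $z'\in\mathcal C$. In both cases,

$$
P^N(z,A)+P^N(z',A^c)\ge c_0\delta,\qquad z,z'\in\mathcal C.
$$

From any two states, two independent chains both lie in $\mathcal C$ after $q$ steps with probability $c_0^2$. Hence

$$
\sup_{z,z'}\|P^{N+q}(z,\cdot)-P^{N+q}(z',\cdot)\|_{\rm TV}\le1-c_0^3\delta .
$$

Dobrushin's inequality [2] states that, for any Markov kernel $\tilde P$ and probabilities $\nu,\nu'$,

$$
\|\nu\tilde P-\nu'\tilde P\|_{\rm TV}\le\|\nu-\nu'\|_{\rm TV}\,\sup_{z,z'}\|\tilde P(z,\cdot)-\tilde P(z',\cdot)\|_{\rm TV}.
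$$

So $P^{N+q}$ is a strict contraction of the complete metric space of probability measures under total variation. Let $\pi$ be its fixed point. Then $\pi P$ is also a fixed point, so $\pi P=\pi$. Uniqueness of $\pi$ and (2.2) follow.

**Step 5: solutions.** The two-sided stationary chain with kernel $P$ and marginal $\pi$ gives a stationary causal solution. By (2.2) it is mixing, hence ergodic. Conversely, for any causal solution, $\{Z_n\}$ is a Markov chain with kernel $P$. Its marginals satisfy $\mathcal L(Z_n)=\mathcal L(Z_{n-k})P^k$ for every $k$, so they equal $\pi$ by (2.2). This determines its law.

Finally, suppose there are finitely many regimes. Let $\nu^*$ be the law of the solution in Theorem 2.2(i), whose proof below does not use Theorem 2.1. That solution is causal, so $\nu^*$ is the ergodic law just found. Let $\nu$ be the law of any stationary solution. Given the innovations, $\nu$ is carried by the $\kappa$ solution paths, each of which has conditional mass $1/\kappa$ under $\nu^*$. Thus $\nu\le\kappa\nu^*$. An invariant probability that is absolutely continuous with respect to an ergodic one equals it, so $\nu=\nu^*$. ∎

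### A.2. Proof of Theorem 2.2

(i) Given a sequence satisfying (2.1), put $s_n=R(Y_{n-1})$ and $X_n=(s_{n-p+1},\dots,s_n)$. Then $y_n=y_n^{(s_n)}$ and

$$
X_{n+1}=T_n(X_n),\qquad n\in\mathbb Z.\tag{A.9}
$$

Conversely, every sequence satisfying (A.9) has the form $X_n=(s_{n-p+1},\dots,s_n)$, and $y_n=y_n^{(s_n)}$ satisfies (2.1) with $R(Y_{n-1})=s_n$. The two constructions are mutually inverse, so it suffices to count the sequences satisfying (A.9).

Write $T_{n,k}=T_{n-1}\circ\cdots\circ T_{n-k}$. Almost surely, every such map has at least $\kappa$ values. Choose $k_0$ such that the event $\{\#T_{n,k_0}(\mathcal S)=\kappa\}$ has positive probability. Since $T_n$ depends only on $e_{n-p-q+1},\dots,e_n$, the translates of this event by multiples of $k_0+p+q$ are independent. A composition containing one such block has at most $\kappa$ values. Hence, for some $C'<\infty$ and $\rho\in(0,1)$,

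$$
\mathbb P\bigl(\#T_{n,k}(\mathcal S)>\kappa\bigr)\le C'\rho^k.\tag{A.10}
$$

The sets $T_{n,k}(\mathcal S)$ decrease in $k$. They therefore stabilize a.s. at a set $I_n$ with $\kappa$ elements, which is a measurable function of $\{e_j,j<n\}$. Moreover $T_n(I_n)=I_{n+1}$, so $T_n$ is a bijection from $I_n$ to $I_{n+1}$. Any sequence satisfying (A.9) has $X_n\in I_n$ for all $n$, and each point of $I_0$ extends to exactly one such sequence. There are thus exactly $\kappa$ of them.

The uniform choice among these sequences commutes with the time shift, so it gives a stationary solution. Given all the innovations, $X_n$ is uniform on $I_n$, and the earlier $X_j$ are recovered by inverting the bijections $T_j:I_j\to I_{j+1}$, $j<n$. Hence the conditional law of $\{y_j,j\le n\}$ given all the innovations depends only on $\{e_j,j\le n\}$. This proves causality.

(ii) If $\kappa>1$, two conditionally independent uniform choices are stationary solutions that differ with positive probability. If $\kappa=1$, pathwise uniqueness follows from (i). The solution is then a fixed measurable function of the shifted i.i.d. sequence, so it is stationary and ergodic.

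Let $\kappa=1$. Equation (A.9) reads $\iota_{X_{n+1}}=U_n+W_n\iota_{X_n}$, and iteration gives

$$
\iota_{X_n}=\sum_{j=1}^kW_{n-1}\cdots W_{n-j+1}U_{n-j}+W_{n-1}\cdots W_{n-k}\,\iota_{X_{n-k}}.
$$

Since $W_n(\iota_s-\iota_{s'})=\iota_{T_n(s)}-\iota_{T_n(s')}$, we have

$$
W_{n-1}\cdots W_{n-k}\,\iota_s=\iota_{T_{n,k}(s)}-\iota_{T_{n,k}(s^\circ)}.
$$

The product vanishes as soon as $T_{n,k}$ is constant, which by (A.10) happens a.s. for all large $k$. As $y_n=\mathbf y_n\iota_{X_n}$, this proves (2.3).

For (2.2), start two chains at arbitrary states at time $0$ and drive both by $e_1,e_2,\dots$. For $n\ge p+q$, both satisfy $X_{n+1}=T_n(X_n)$ with the same maps $T_n$. Their states $Z_n$ therefore coincide whenever $n>p+q$ and $T_{n,n-p-q}$ is constant. By (A.10),

$$
\sup_{z,z'}\|P^n(z,\cdot)-P^n(z',\cdot)\|_{\rm TV}\le C'\rho^{n-p-q},\qquad n>p+q.
$$

Integrating $z'$ against the invariant law $\pi=\mathcal L(Z_0)$ gives (2.2).

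(iii) Here $p=d$, and we label the two sides of the threshold by $1$ and $2$. Then

$$
T_n(j_1,\dots,j_d)=(j_2,\dots,j_d,t_n(j_1)),
$$

where $t_n(j)$ records the side of $r$ on which $y_n^{(j)}$ lies. The map $t_n$ is constant if $a_n$ and $b_n$ lie on the same side, and is a bijection otherwise.

If (1.2) fails, every $T_n$ is a.s. a bijection, so $\kappa=2^d$. Suppose that (1.2) holds. The sequence $\{t_n\}$ is stationary and $q$-dependent, so a.s. each residue class modulo $d$ contains some $n\ge1$ for which $t_n$ is constant. The $c$th coordinate of $T_{kd}\circ\cdots\circ T_1(j_1,\dots,j_d)$ is $t_{c+(k-1)d}\circ\cdots\circ t_{c+d}\circ t_c(j_c)$. The composition is therefore a.s. constant for large $k$, and $\kappa=1$. ∎

### A.3. Proof of Theorem 2.3

Changing the sign of one coordinate in both $y_n$ and $e_n$ preserves the hypotheses and the value of $\kappa$. We may thus assume that the support of $F$ contains $E_1\times\cdots\times E_m$, with each $E_c$ unbounded above.

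List the scalar coordinates of $Y\in(\mathbb R^m)^p$ as $x_1,\dots,x_{mp}$, in order of time and then of component. The regime of $Y$ is determined by the signs of finitely many nonzero polynomials. Let $N\ge2$ be an integer exceeding all their degrees, and put

$$
\mathcal K=\{Y:\ x_1>N,\ \ x_{l+1}>x_l^N\text{ for } 1\le l<mp\}.
$$

Order monomials lexicographically, comparing first the exponent of $x_{mp}$, then that of $x_{mp-1}$, and so on. In one of the polynomials, compare a nonleading monomial with the leading one, and let $l$ be the largest index at which their exponents differ. On $\mathcal K$, the ratio of the former to the latter is at most $x_{l-1}^{N-1}/x_l<1/N$ if $l>1$, and at most $1/x_1<1/N$ if $l=1$. For large $N$, each polynomial therefore has the sign of its leading coefficient throughout $\mathcal K$. Thus $R$ takes a single value $j^*$ on $\mathcal K$.

Fix $e_{1-q},\dots,e_0$ in the support of $F$. Component $c$ of $y_k^{(j)}$ is a positive multiple of component $c$ of $e_k$, plus a function of earlier innovations. Choose the components of $e_1,\dots,e_{2p-1}$ successively from the sets $E_c$, each sufficiently large. As there are finitely many regimes, we can arrange the following for all $j_1,\dots,j_{2p-1}$ at once: in the scalar listing of

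$$
\bigl(y_1^{(j_1)},\dots,y_{2p-1}^{(j_{2p-1})}\bigr),
$$

the first entry exceeds $N$ and every later entry exceeds the $N$th power of its predecessor.

These finitely many strict inequalities define an open set of innovation sequences that meets the support of their joint law. The set therefore has positive probability. On it, any $p$ consecutive vectors in the list form a point of $\mathcal K$, so each of $T_p,\dots,T_{2p-1}$ appends $j^*$ whatever its argument. Their composition is constant, and $\kappa=1$. ∎

### A.4. Proof of Theorem 3.1

Under either hypothesis, $\{Z_n\}$ is a stationary Markov chain satisfying (2.2). For $B\in\sigma(Z_n,n\ge k)$, write $f(Z_k)=\mathbb P(B\mid Z_k)$ with $0\le f\le1$. By the Markov property,

$$
\bigl|\mathbb P(B\mid Z_n,n\le0)-\mathbb P(B)\bigr|=\Bigl|\int f(z)\,P^k(Z_0,dz)-\int f\,d\pi\Bigr|\le C\rho^k\qquad\text{a.s.}
$$

Hence $\varphi(k)\le C\rho^k$.

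Ibragimov's inequality [8] states that $|\operatorname{Cov}(f_1,f_2)|\le2\varphi(k)^{1/2}\|f_1\|_2\|f_2\|_2$ for square-integrable $f_1$ and $f_2$ measurable with respect to $\sigma(Z_n,n\le0)$ and $\sigma(Z_n,n\ge k)$, respectively. Since $\theta$ is bounded, $\mathbb E|e_1|^2<\infty$ implies $\mathbb E|y_0|^2<\infty$. Applying the inequality to the components of $y_0$ and $y_k$ gives the covariance bound. ∎
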